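\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\round}{\mathrm{Round}}
\newcommand{\nint}{\mathrm{nint}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\iop}{\mathbin{\mathrm{op}}}
\newcommand{\mop}{\mathbin{\mathtt{op_m}}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{The Optimal Convergence Exponent for Rounding Errors of Products and Quotients in Constant-Free Expression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

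\begin{abstract}
Dahlqvist, Salvia and Constantinides computed the density of the relative error made in rounding a continuous random variable, and approximated it by a `typical' density. Inside a program, however, the numbers being rounded are discrete and depend on earlier errors. Here we analyse actual round-to-nearest arithmetic, with unbounded exponents, on any fixed term built from $+,-,\times,\div$ without constants or repeated variables. The inputs may be dependent, and must satisfy a moment condition and a bounded-variation condition. We prove that the joint law of the errors at all inputs, products and quotients is within Kolmogorov distance $u^{1-o(1)}$ of an explicit limit, where $u$ is the unit roundoff. The exponent $1$ is optimal, and the factor $u^{-o(1)}$ cannot be replaced by any power of $\log(1/u)$. Under the same assumptions, the limiting density at a product or quotient is never exactly the typical one. Rounded sums may occur anywhere in the term, but their own errors, which need not have a limiting density, are not described.
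\end{abstract}

\section{Introduction}

Rounding error analysis starts from the fact that a machine operation $\mop$ and the exact operation $\iop$ are related by
\begin{align}
x\mop y=(x\iop y)(1+\delta),\qquad |\delta|\leq u,\label{eq:standard}
\end{align}
with $u$ the unit roundoff \cite{higham}. A probabilistic analysis treats $\delta$ as a random variable, and so needs to know its distribution.

Dahlqvist, Salvia and Constantinides \cite{dsc} obtain this distribution from that of the data. For a random variable $X$ with a density, they compute the density of $(X-\round(X))/(uX)$. They then show that, if the density of $X$ varies slowly, extreme exponents are rare and all mantissas are about equally likely, the result is approximated at high precision by the \emph{typical density}
\begin{align}
d_{typ}(t)=\begin{cases}\frac34 & |t|\leq\frac12,\\[2pt]
\frac14\left(t^{-2}-1\right) & \frac12<|t|\leq 1.\end{cases}\label{eq:typical}
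\end{align}
Their tool applies the error density at every node of a term in which no variable is repeated.

This last step goes beyond what is proved. The operands in \eqref{eq:standard} are floating-point numbers, so $x\iop y$ has no density. The low-order bits which determine $\delta$ were produced by earlier roundings, and they can be far from uniform, for example after a cancellation. This leaves two questions. \textit{Do the errors of an actual computation follow such a density, and do they do so jointly? If so, how accurately?}

We answer both questions for inputs, products and quotients. Fix a term over $+,-,\times,\div$ without constants or repeated variables, and a regular input distribution, for instance a uniform distribution on a box or a non-degenerate multivariate Gaussian. Overflow and underflow are left aside. We prove the following.
\begin{enumerate}
\item Measured in units of $u$, the errors at these nodes behave jointly like $U_v/M_v$. Here the $U_v$ are independent and uniform on $[-1,1]$, and $M_v$ is the significand of the exact value at the node $v$. The Kolmogorov distance is at most $u^{1-O(1/\log\log(1/u))}$ (Theorem~\ref{thm:main}). Mantissas are not assumed equiprobable, and nothing is assumed about intermediate values.
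\item The limiting density is \eqref{eq:typical} if and only if $M_v$ is uniform. At a product or a quotient this never happens (Corollary~\ref{cor:typical}).
\item Even for one product or one quotient, no density approximates the error to within $O(u\log^A(1/u))$ at all precisions, whatever the value of $A$. With a repeated variable, the distance can be at least of order $\sqrt u$ (\S\ref{sec:sharp}).
\end{enumerate}

The proof shows that the distribution of every computed mantissa is a combination of arithmetic progressions, plus a remainder which is small in $\ell^2$. All four rounded operations preserve this property. Taken alone, the remainder would cost about $\sqrt u$. At a product or quotient we gain a second factor $\sqrt u$ by averaging over the other operand.

\emph{Related works:}
The closest result is due to Constantinides, Dahlqvist, Rakamari\'c and Salvia \cite{cdrs}. They give a high-precision approximation of the error density with a rigorous remainder, prove convergence to \eqref{eq:typical} for equiprobable mantissas, and bound the covariance between a variable and its error. Like those of \cite{dsc}, these theorems concern one rounding of a variable that has a density.

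Modelling a relative error as a uniform variable divided by a significand is a classical idea; see Tsao \cite{tsao} and Barlow and Bareiss \cite{barlow}. Goodman and Feldstein \cite{goodman} and Bustoz \emph{et al.} \cite{bustoz} study moments of the error of one product of logarithmically distributed operands. Voevodin \cite{voevodin} studied the asymptotic distribution of roundoff in linear transformations. Diamond and Vladimirov \cite{diamond} proved asymptotic independence and uniformity of quantization errors in discretized dynamical systems. The form of our limit is therefore the expected one. What is new, to our knowledge, is its validity for whole floating-point terms with the optimal exponent, together with the lower bound.

Other probabilistic analyses assume independence of the errors \cite{highammary}, obtain mean independence from stochastic rounding \cite{connolly}, or, like the recent work of Tao \emph{et al.} \cite{tao}, take the inputs to be random and bound each $\delta$ by its worst case.

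\section{Actual and limiting rounding errors}\label{sec:models}

We first describe the errors that a machine commits, and then the distribution which approximates them.

\subsection{The actual rounding errors}

Let $p\geq2$ be the number of mantissa bits, and put
\[
N=2^p,\qquad u=\frac1{2N},\qquad \K=\{N,N+1,\ldots,2N\}.
\]
A \emph{binade} is a set $\pm[2^e,2^{e+1})$, and we allow every exponent $e\in\Z$. For $z$ in this binade we define the significand $M(z)=|z|/2^e\in[1,2)$, its scaled version $\zeta(z)=NM(z)$, and
\[
\round(z)=\pm\,\nint(\zeta(z))\,2^{e-p}.
\]
Here $\nint$ is the nearest integer, with ties going to the even one. Following \cite{dsc} we measure the error by
\[
T(z)=\frac{z-\round(z)}{uz}\in[-1,1].
\]

A \emph{tree term} is generated by the grammar
\[
\mathtt{t::=x_i\mid t\iop t},\qquad \iop\in\{+,-,\times,\div\},
\]
with each of its variables $\mathtt{x}_1,\ldots,\mathtt{x}_\ell$ occurring once. Nodes labelled $+$ or $-$ are called \emph{sums}. We write $S$ for the set of all other nodes: the leaves, products and quotients.

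Let $\mathbf X=(X_1,\ldots,X_\ell)$ be a random input with density $f$. The number that the machine rounds at the node $v$ is
\[
z_v=\begin{cases}X_i & v=\mathtt{x_i},\\
\round(z_{v_1})\iop\round(z_{v_2}) & v=v_1\iop v_2.\end{cases}
\]
The actual error at $v$ is $T_v=T(z_v)$. We write $g_v$ for the value of $v$ when nothing is rounded. It is a non-constant rational function of $\mathbf X$, so it is almost surely defined and non-zero. Runs in which some $z_v$ vanishes are excluded from all events concerning the machine computation. Their probability will be seen to be at most $p^{O(1)}u$.

\subsection{The limiting rounding error distribution}

A \emph{cell} is a product of $\ell$ binades. A \emph{box} is a product of intervals $B$ contained in some cell $Q_B$. We make two assumptions on the inputs.

\noindent\textbf{Assumption 0.} For some $\eta_0>0$ and all $i$,
\[
\Exp{|X_i|^{\eta_0}+|X_i|^{-\eta_0}}<\infty.
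\]

\noindent\textbf{Assumption 1.} There is a finite signed measure $\sigma$ on the set of boxes such that, almost everywhere,
\[
f(x)=\int\frac{\one_B(x)}{\mathrm{vol}(Q_B)}\,d\sigma(B).
\]

Assumption 1 is a bounded-variation condition. It holds for independent inputs whose densities $f_i$ are such that $|x|f_i(x)$ has bounded variation. Indeed, on each binade $2^ef_i$ is then a superposition of indicators of intervals. The total weight is at most a constant times the integral of $f_i$ plus the variation of $|x|f_i$ on that binade, and these weights are summable.

It also holds if $f$ is smooth and $\prod_{i\in I}x_i\cdot\partial_If$ is integrable for all $I\subseteq\{1,\ldots,\ell\}$, where $\partial_I=\prod_{i\in I}\partial_i$. To see this, rescale each cell to $[1,2]^\ell$ and apply in every coordinate the identity
\[
F(x)=\int_1^2F(y)\,dy+\int_1^2F'(y)\big(\one_{x>y}-(2-y)\big)\,dy.
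\]
In particular, independent uniform inputs and non-degenerate multivariate Gaussians satisfy both assumptions.

Let $(U_v)_{v\in S}$ be uniform on $[-1,1]$, independent of each other and of $\mathbf X$, and put
\[
T_v^\infty=U_v/M(g_v).
\]
Let $\tau(k)$ be the number of divisors of $k$, and let $D_p=\max_{k\leq9N^3}\tau(k)$. The divisor bound \cite[Thm.~317]{hw} gives $D_p\leq\exp(O(p/\log p))$.

\begin{theorem}\label{thm:main}
Fix a tree term and an input distribution satisfying Assumptions 0 and 1. There are constants $C,C'$ such that, for every $p\geq2$, all intervals $J_v\subseteq\R$ and all $t_v\in[-1,1]$, the probabilities
\begin{align}
&\Pro{z_v\in J_v\text{ for all }v,\ T_v\leq t_v\text{ for all }v\in S},\label{eq:true}\\
&\Pro{g_v\in J_v\text{ for all }v,\ T^\infty_v\leq t_v\text{ for all }v\in S}\label{eq:model}
\end{align}
differ by at most
\[
Cp^CD_p\,u\;\leq\;u^{1-C'/\log p}.
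\]
\end{theorem}

The proof occupies \S\ref{sec:proof}. Given $M(g_v)$, the variable $T_v^\infty$ is uniform on $[-1/M(g_v),1/M(g_v)]$. Its density is therefore
\begin{align}
d_v(t)=\tfrac12\,\Exp{M(g_v)\,\one_{M(g_v)|t|\leq1}}.\label{eq:density}
\end{align}

\textbf{Remark:} At a product or quotient $T_v$ is discrete, so the Kolmogorov distance cannot be replaced by total variation. For a format with a finite exponent range, one must add to the bound the probability that some $z_v$ leaves the normal range. We make no claim about the growth of $C$ with the size of the term.

\subsection{When the limit is the typical distribution}

\begin{corollary}\label{cor:typical}
In the setting of Theorem~\ref{thm:main}, let $v\in S$. The limiting density of $T_v$ is $d_{typ}$ if and only if $M(g_v)$ is uniform on $[1,2)$. This is never the case if $v$ is a product or a quotient.
\end{corollary}

\begin{proof}
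A uniform significand in \eqref{eq:density} gives \eqref{eq:typical}. Conversely, $d_v$ determines the function $s\mapsto\Exp{M(g_v)\one_{M(g_v)\leq s}}$, and hence the law of $M(g_v)$.

Write $\ee(x)=\exp(2\pi ix)$ and $\omega_k(z)=\ee(k\log_2|z|)$ for integers $k\geq1$. If $M(g_v)$ is uniform, then
\begin{align}
\Exp{\omega_k(g_v)}=\int_1^2\omega_k(s)\,ds=\frac1{1+2\pi ik/\ln2}.\label{eq:unif}
\end{align}
Fix a box $B$ and let $\nu=\one_B\,dx/\mathrm{vol}(Q_B)$. For every node $w$ there is a set of variables whose multiplication by $\lambda>0$ multiplies $g_w$ by $\lambda$. This follows by induction: take the union of the two sets at a sum, and the set of the first operand at a product or quotient. For $\lambda=2^{1/(2k)}$ this scaling reverses the sign of $\omega_k(g_w)$ and moves $\nu$ by $O(1/k)$ in total variation. The same is true for the factor of $\nu$ belonging to the variables of $w$. The integral of $\omega_k(g_w)$ against this factor is thus $O(1/k)$, uniformly in $B$.

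At a product or quotient, $\omega_k(g_v)$ is $\omega_k(g_{v_1})$ times $\omega_k(g_{v_2})$ or its conjugate. The two factors involve disjoint sets of variables, so $\int\omega_k(g_v)\,d\nu=O(1/k^2)$. Integrating against $\sigma$ gives $\Exp{\omega_k(g_v)}=O(1/k^2)$, which contradicts \eqref{eq:unif}.
\end{proof}

This agrees with Hamming's observation that multiplication and division push significands towards the logarithmic law \cite{hamming}. For example, if $X_1,X_2$ are independent and uniform on $[1,2]$, then
\[
\Exp{M(X_1X_2)}=\tfrac98+\tfrac12\int_1^2z\ln z\,dz=\tfrac34+\ln2.
\]
The plateau of \eqref{eq:density} thus has height $0.7215\ldots$ rather than $3/4$.

\section{Probabilistic analysis of tree terms}\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. The notation $A\ll B$ means $|A|\leq CB$. All implied constants, including those in $p^{O(1)}$, depend only on the term and the input distribution. We set $t_v=1$ at sums, which imposes no condition.

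\subsection{Reduction to one cell}

By Assumption 0 and Markov's inequality, the cells in which some exponent exceeds $p/\eta_0$ in modulus have total probability $O(1/N)$. On the other cells we use Assumption 1. Both \eqref{eq:true} and \eqref{eq:model} are linear in $f$. Moreover the factor $\one_B$ can be absorbed in the intervals $J_v$ at the leaves, where $z_v=g_v$. It therefore suffices to prove the bound, uniformly, when \emph{$\mathbf X$ is uniform on a cell whose exponents are $O(p)$}. We assume this from now on. The inputs are then independent.

A non-zero sum of two floating-point numbers with exponents at least $e$ has modulus at least $2^{e-p}$. By induction on the term there is thus an integer $E=O(p)$ such that, as long as no zero has been produced, every $z_v$ lies in
\[
\Omega=\{z: 2^{-E}\leq|z|<2^E\}.
\]
This set consists of $O(p)$ binades. Define
\begin{align*}
\Phi_t(z)&=\min\big(1,\max(0,\tfrac12(1+tM(z)))\big),\\
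\chi_v(z)&=\one_{J_v\cap\Omega}(z)\,\one_{T(z)\leq t_v},\\
\phi_v(z)&=\one_{J_v\cap\Omega}(z)\,\Phi_{t_v}(z).
\end{align*}
Note that $\Phi_t(z)=\Pro{U_v/M(z)\leq t}$. Our main task is to show that
\begin{align}
\mathbb E\prod_v\chi_v(z_v)-\mathbb E\prod_v\phi_v(g_v)\ll p^{O(1)}D_p/N.\label{eq:goal}
\end{align}
Let $G_v^-$ be the event that $\chi_w(z_w)=1$ for all strict descendants $w$ of $v$. Let $G_v$ be the event that, in addition, $\chi_v(z_v)=1$.

\subsection{Rounding within one binade}

Let $\psi(x)=x-\lfloor x\rfloor-\frac12$ for $x\notin\Z$. At integers we allow $\psi$ to take either value $\pm\frac12$, chosen separately at each occurrence. With suitable choices, the number of integers in any interval with endpoints $x\leq y$, whether open or closed at either end, is
\begin{align}
y-x+\psi(x)-\psi(y).\label{eq:count}
\end{align}
Our estimates hold for all choices. This takes care of ties.

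Fix $t\in[-1,1]$, and put $\theta=1-tu\in[\frac34,\frac54]$ and $\zeta=\zeta(z)$. Then $T(z)\leq t$ if and only if $\theta\zeta\leq\nint(\zeta)$. Since $\theta\zeta=\zeta-tM(z)/2$, this always holds if $tM(z)\geq1$, and it never holds if $tM(z)<-1$. The remaining values of $\zeta$ form an interval $I_t$. There the indicator of $T(z)\leq t$ is the number of integers between $\theta\zeta$ and $\zeta+\frac12$, the right endpoint being included according to the tie rule. By \eqref{eq:count},
\begin{align}
\one_{T(z)\leq t}-\Phi_t(z)=\one_{I_t}(\zeta)\big(\psi(\theta\zeta)-\psi(\zeta+\tfrac12)\big).\label{eq:saw}
\end{align}

For $K\in\K$ we also need the window
\[
W_K=\{\zeta\in\R:\nint(\zeta)=K,\ \theta\zeta\leq K\}.
\]
As $K/\theta-K$ is monotone in $K$, the length $|W_K|\leq1$ is monotone too. For the same reason $\K$ splits into at most three intervals, on which respectively $W_K$ is empty, has endpoints $K-\frac12$ and $K/\theta$, or has endpoints $K\pm\frac12$.

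A \emph{dyadic progression} is a set $\{K\in\K\cap J:K\equiv r\bmod q\}$, where $J$ is an interval and $q\in\{1,2,4,\ldots\}$. We may always take $q\leq N$, since otherwise the set has at most one element. A \emph{slope family} is a sequence $(\lambda_m)_{m\in\K}$ of one of the two forms
\[
\lambda_m=\gamma m/N\quad\text{or}\quad\lambda_m=\gamma N/m,\qquad\gamma\in[\tfrac18,8].
\]
The next two estimates are proved in the Appendix. In both, the $J_m$ are arbitrary intervals and the $s_m,s'_m$ are arbitrary reals. The norm $\nrm{\cdot}_2$ is the unnormalized $\ell^2$ norm on $\K$.

\begin{lemma}\label{lem:first}
For every slope family and every dyadic progression $P$,
\[
\sum_{m\in\K}\Big|\sum_{n\in P\cap J_m}\psi(\lambda_mn+s_m)\Big|\ll Np^2D_p.
\]
\end{lemma}

\begin{lemma}\label{lem:second}
Let $q\leq N$ be a power of two, let $(\lambda_m)$ and $(\lambda'_m)$ be slope families, and put
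\[
x_m(K)=\lambda_mK/q+s_m,\qquad y_m(K)=\lambda'_mK/q+s'_m.
\]
Suppose that $|x_m-y_m|\leq4/q$ on $\K\cap J_m$. Then, for all coefficients with $|c_m|\leq1$,
\[
\Big\lVert\sum_{m\in\K}c_m\one_{J_m}\big(\psi(x_m)-\psi(y_m)\big)\Big\rVert_2\ll Np^3.
\]
\end{lemma}

\subsection{Arithmetic on mantissa distributions}

For $a:\K\to\R$ define the norm
\[
\nrm a=\inf\Big\{\sum_i|c_i|+\nrm\rho_2\ :\ a=\sum_ic_i\one_{P_i}+\rho\Big\},
\]
where the $P_i$ are dyadic progressions. Also put
\[
V(a)=\max|a|+\sum_{K=N}^{2N-1}|a(K+1)-a(K)|.
\]
Then $\max|a|\leq\nrm a\leq V(a)$. For a node $v$ and a binade $b\subseteq\Omega$, let
\[
a_{v,b}(K)=N\,\Pro{G_v,\ z_v\in b,\ \nint(\zeta(z_v))=K}.
\]
Thus $a_{v,b}\geq0$ and $\sum_Ka_{v,b}(K)\leq N$.

\begin{proposition}\label{prop:tame}
For all $v$ and $b$ we have $\nrm{a_{v,b}}\ll p^{O(1)}$. In particular,
\begin{align}
\max_y\Pro{G_v,\ \round(z_v)=y}\ll p^{O(1)}/N.\label{eq:atom}
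\end{align}
\end{proposition}

\begin{proof}
A given $y$ can arise from at most two binades, so \eqref{eq:atom} follows from the first claim. We prove that claim by induction on the term. Let $J=\zeta(J_v\cap b)\subseteq[N,2N)$, and take the windows $W_K$ with $t=t_v$.

\emph{1) Inputs:} If $b$ is the binade of the input, then $a_{v,b}(K)=|J\cap W_K|$; otherwise $a_{v,b}=0$. Apart from $O(1)$ values of $K$, this length equals $\one_J(K)|W_K|$. Hence $V(a_{v,b})\ll1$.

Now let $v=v_1\iop v_2$. The two subterms are independent. So $a_{v,b}$ is a sum, over the $O(p^2)$ pairs of binades $b_1,b_2\subseteq\Omega$, of the functions
\begin{align}
c=\frac1N\sum_{m\in\K}a_2(m)\,L_ma_1,\label{eq:conv}
\end{align}
where $a_i=a_{v_i,b_i}$ and
\[
(L_ma)(K)=\sum_{n\in\K}a(n)\,\one_{J\cap W_K}(\zeta_{n,m}).
\]
Here $\zeta_{n,m}$ is the exact result for the operands with scaled significands $n$ and $m$, multiplied by the factor $\pm2^{p-e}$ which maps $b$ onto $[N,2N)$. It is enough to show that $\nrm c\ll\nrm{a_1}(1+p^3\nrm{a_2})$.

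\emph{2) Sums:} Exchanging the roles of the operands if necessary, assume that the exponent $e_1$ of $b_1$ is at least that of $b_2$. The result has modulus at most $2^{e_1+2}$. So either $c=0$, or
\[
\zeta_{n,m}=\pm2^jn+s_m\quad\text{with }j=e_1-e\geq-2.
\]
Fix $m$ and restrict $n$ to a residue class modulo $8$. On this class $\zeta_{n,m}$ moves in even integer steps, so $\nint(\zeta_{n,m})-\zeta_{n,m}$ is constant. Thus $n\mapsto\nint(\zeta_{n,m})$ is injective and affine, with slope $\pm2^j$. The condition $\zeta_{n,m}\in J$ restricts $n$ to an interval, and the condition $T\leq1$ is void. Such a map sends dyadic progressions to dyadic progressions and does not increase $\ell^2$ norms. Therefore $\nrm{L_ma_1}\leq8\nrm{a_1}$, and $\nrm c\leq8\nrm{a_1}$.

\emph{3) Products and quotients:} Either $c=0$, or $\zeta_{n,m}=\lambda_mn$ with
\begin{align}
\lambda_m=\begin{cases}\gamma m/N,\ \ \gamma\in\{\frac14,\frac12,1\}&\text{for }\times,\\
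\gamma N/m,\ \ \gamma\in\{\frac12,1,2\}&\text{for }\div.\end{cases}\label{eq:slopes}
\end{align}
We have $\lambda_m\geq\frac14$, and each of $\lambda_m$, $\theta\lambda_m$, $1/\lambda_m$ and $1/(\theta\lambda_m)$ is a slope family.

The windows are disjoint, and each contains at most five of the points $\lambda_mn$. So $\nrm{L_m\rho}_2\leq\sqrt5\nrm\rho_2$, which deals with the $\ell^2$ part of $a_1$. By linearity it remains to prove $\nrm c\ll1+p^3\nrm{a_2}$ when $a_1$ is replaced by the indicator of
\[
P=\{n\in J'\cap\Z:n\equiv r\bmod q\},\qquad J'\subseteq[N,2N].
\]
Put $J_m=J\cap\lambda_mJ'$. Unless $K$ is within $\frac12$ of an endpoint of $J_m$,
\[
(L_m\one_P)(K)=\one_{J_m}(K)\,\#\{n\equiv r\bmod q:\lambda_mn\in W_K\}.
\]
The exceptional values of $K$ contribute $O(1)$ in $\ell^2$ for each $m$, and hence $O(1)$ to $\nrm c$. We treat separately the at most two intervals of $\K$ on which $W_K$ can be non-empty, intersecting $J_m$ with each in turn. By \eqref{eq:count} the cardinality above is
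\[
\frac{|W_K|}{q\lambda_m}+\psi(x_m(K))-\psi(y_m(K)).
\]
Here $x_m(K)$ and $y_m(K)$ are the images of the endpoints of $W_K$ under $\zeta\mapsto(\zeta/\lambda_m-r)/q$.

The first term, multiplied by $\one_{J_m}$, has $V\ll1$, and so contributes $O(1)$ to $\nrm c$. The functions $x_m,y_m$ are of the form required by Lemma~\ref{lem:second}, and $0\leq y_m-x_m\leq4/q$. The contribution of the $\psi$ terms to \eqref{eq:conv} therefore has $\ell^2$ norm $\ll p^3\max|a_2|\leq p^3\nrm{a_2}$.
\end{proof}

\subsection{The error at one node}

We can now replace the actual error at a node by the limiting one, while retaining all the conditions imposed below that node.

\begin{proposition}\label{prop:one}
For every node $v$ and every interval $I$,
\[
\Exp{\one_{G_v^-}\,(\chi_v-\phi_v)(z_v)\,\one_I(z_v)}\ll p^{O(1)}D_p/N.
\]
\end{proposition}

\begin{proof}
At a sum $\chi_v=\phi_v$, so let $v\in S$. At the cost of a factor $O(p)$ we may assume that $I$ lies in one binade of $\Omega$. We apply \eqref{eq:saw}, and write $J$ for the interval $\zeta(I\cap J_v)\cap I_{t_v}$.

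At a leaf the expectation is either zero or
\[
\frac1N\int_J\big(\psi(\theta\zeta)-\psi(\zeta+\tfrac12)\big)\,d\zeta\ll\frac1N,
\]
because $\psi$ is periodic with mean zero.

At a product or quotient it is a sum of $O(p^2)$ expressions
\[
\frac1{N^2}\sum_{\substack{m,n\in\K\\ \lambda_mn\in J}}a_2(m)a_1(n)\big(\psi(\theta\lambda_mn)-\psi(\lambda_mn+\tfrac12)\big),
\]
with $a_1,a_2$ as in \eqref{eq:conv} and $\lambda_m$ as in \eqref{eq:slopes}. Decompose $a_1=\sum_ic_i\one_{P_i}+\rho$. By Lemma~\ref{lem:first}, the progression $P_i$ contributes $\ll|c_i|\nrm{a_2}p^2D_p/N$. For $\rho$ we use the Cauchy--Schwarz inequality in $n$, followed by Lemma~\ref{lem:second} with $q=1$. The lemma applies because the two arguments of $\psi$ differ by at most $\frac32$. This part contributes $\ll\nrm\rho_2\nrm{a_2}p^3/N$. Proposition~\ref{prop:tame} completes the proof.
\end{proof}

\subsection{Composing the nodes}

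\begin{proof}[Proof of Theorem~\ref{thm:main}]
We remove the roundings one at a time, in the manner of Lindeberg's replacement method. List the nodes as $w_1,\ldots,w_k$, each one before its descendants. In the $j$-th hybrid computation the nodes $w_1,\ldots,w_j$ pass on their results unrounded, and the other nodes round them. With $y_w$ the result at $w$ before any rounding, put
\[
Z_j=\prod_{i\leq j}\phi_{w_i}(y_{w_i})\prod_{i>j}\chi_{w_i}(y_{w_i}),
\]
and $Z_j=0$ if some result is zero. The left side of \eqref{eq:goal} is $\Exp{Z_0-Z_k}$.

We compare $Z_{j-1}$ and $Z_j$, writing $v=w_j$. In both hybrids the strict descendants of $v$ round, so $y_v=z_v$, while its strict ancestors do not round. Condition on the inputs outside the subterm at $v$. This does not affect the inputs inside it. The nodes which are neither in that subterm nor ancestors of $v$ now contribute a constant factor in $[0,1]$. We may assume that this factor is non-zero, so that all their outputs are non-zero.

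The result at each strict ancestor is then obtained from the output $y$ of $v$ by composing maps of the forms $\pm y+c$, $cy$ and $c/y$, with $c\neq0$. Such a composition is a homeomorphism of $\R\cup\{\infty\}$. Each $\phi_w$ vanishes near $0$ and $\infty$, and has total variation $O(p)$. So the strict ancestors contribute a factor $\Lambda(y)$ with $0\leq\Lambda\leq1$ and total variation $O(p)$. Up to the constant factor, $Z_{j-1}-Z_j$ equals
\begin{multline*}
\one_{G_v}\big(\Lambda(\round(z_v))-\Lambda(z_v)\big)\\
+\one_{G_v^-}\,(\chi_v-\phi_v)(z_v)\,\Lambda(z_v).
\end{multline*}

When $\round(z_v)=y$, the first term is bounded by the variation of $\Lambda$ on the closure of the interval that rounds to $y$. These intervals have disjoint interiors. By \eqref{eq:atom} the first term therefore has expectation $\ll p^{O(1)}/N$.

For the second term, write $\Lambda$ as a difference of two monotone functions bounded by $O(p)$. Their superlevel sets are intervals, so $\Lambda$ is a superposition of indicators of intervals with total weight $O(p)$. Proposition~\ref{prop:one} bounds the expectation by $p^{O(1)}D_p/N$. Summing over $j$ proves \eqref{eq:goal}.

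It remains to remove $\Omega$. Take all $J_v=\R$ and all $t_v=1$. If some $z_v$ vanishes, then a lowest such node is a sum whose children satisfy $G_{v_1}$ and $G_{v_2}$ and whose operands cancel. By independence and \eqref{eq:atom}, this has probability $\ll p^{O(1)}/N$. In every other run all the $z_v$ lie in $\Omega$. Now \eqref{eq:goal} shows that all the $g_v$ lie in $\Omega$, except with probability $\ll p^{O(1)}D_p/N$. Hence, for arbitrary $J_v$ and $t_v$, the two expectations in \eqref{eq:goal} differ from \eqref{eq:true} and \eqref{eq:model} by $\ll p^{O(1)}D_p/N$.
\end{proof}

\section{Sharpness results}\label{sec:sharp}

Throughout this section the inputs are independent and uniform on $[1,2]$, and $T$ is the error at the root. Each pair of integers in $(N,2N)$ occurs as the pair of scaled operands with probability $N^{-2}$. If $T$ has an atom of mass $\mu$, then its Kolmogorov distance from every law with a density is at least $\mu/2$. The bounds below therefore also apply to densities which depend on $p$, such as those of \cite{dsc,cdrs}.

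\subsection{The rate}

A divisor function appears in the upper bound of Theorem~\ref{thm:main}. The next result shows that one also governs the atoms of $T$.

\begin{proposition}\label{prop:lower}
For $\mathtt{x_1\times x_2}$ and every $p$ we have $\Pro{T=0}\geq(p-2)u/4$. Moreover, there is $c>0$ such that for infinitely many $p$, both for $\mathtt{x_1\times x_2}$ and for $\mathtt{x_1\div x_2}$, the error $T$ has an atom of mass at least
\[
u\,\exp\big(p^{c/\log\log p}\big).
\]
In particular, the bound of Theorem~\ref{thm:main} cannot be improved to $O(up^A)$ for any $A$.
\end{proposition}

\begin{proof}
The product is exact whenever $2N\mid nm$. For $2\leq j\leq p-1$, there are $N/2^{j+1}$ odd multiples $m$ of $2^j$ in $(N,2N)$. There are $2^{j-1}-1\geq2^{j-2}$ multiples $n$ of $2^{p+1-j}$ in that range. This gives at least $(p-2)N/8$ pairs, and proves the first claim.

Now let $p\geq4$ and $R=4N-1=2^{p+2}-1$. Let $\mathcal A$ be the set of pairs of integers $k,l\in(N,\frac75N]$ with $R\mid kl$. For such a pair put $j=kl/R$, so that $N/4<j<N/2$.

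For the product of $k$ and $l$ we have $\zeta=kl/N=4j-j/N$. This rounds to $4j$, with $uT=-1/R$. For the quotient of $4j$ by $l$ we have $\zeta=4jN/l=k+k/R$. This rounds to $k$, with $uT=1/(4N)$. The map $(k,l)\mapsto(4j,l)$ is injective. So in both cases $T$ has an atom of mass at least $|\mathcal A|/N^2$.

Let $\varphi$ be Euler's function, let $C_0$ be a large absolute constant, and let $d\mid R$ with $C_0\leq d\leq R/C_0$. The range of $k$ and $l$ has length greater than $R/10$. By inclusion--exclusion, the number of $k$ with $\gcd(k,R)=d$ is at least
\[
\varphi(R/d)/10-\tau(R/d)\geq\varphi(R/d)/20.
\]
At least $d/20$ values of $l$ are multiples of $R/d$. Since $d\varphi(R/d)\geq\varphi(R)$, summing over $d$ gives
\[
|\mathcal A|\geq(\tau(R)-2C_0)\,\varphi(R)/400.
\]

We have $\varphi(R)\gg R/\log\log R$ \cite[Thm.~328]{hw}. By the Bang--Zsigmondy theorem \cite{zsigmondy}, for every $s\notin\{1,6\}$ some prime divides $2^s-1$ and no $2^{s'}-1$ with $1\leq s'<s$. Applying this to the divisors $s$ of $p+2$ gives $\tau(R)\geq2^{\tau(p+2)-2}$. Finally, when $p+2$ is the product of all primes up to a large bound, Chebyshev's estimates give $\tau(p+2)\geq p^{c'/\log\log p}$ for some $c'>0$. The claim follows for any $c<c'$.
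\end{proof}

\subsection{The class of terms}

None of the three syntactic restrictions in Theorem~\ref{thm:main} can simply be dropped.

\emph{1) Repeated variables:} The product $\mathtt{x_1\times x_1}$ is exact when the scaled operand is a multiple of $2^{\lceil(p+1)/2\rceil}$. Hence $\Pro{T=0}\gg\sqrt u$.

\emph{2) Constants:} The product $\mathtt{2\times x_1}$ is always exact.

\emph{3) Errors of sums:} The sum $\mathtt{x_1+x_2}$ is exact when the scaled operands have the same parity. This event has probability tending to $\frac12$, so no density describes the error even in the limit.

\appendix

\section*{Derivation of the two sawtooth estimates}

Write $\langle x\rangle$ for the distance from $x$ to $\Z$. Every slope family takes its values in $[\frac1{16},16]$. We use two classical results.

\emph{Vaaler's approximation} \cite{vaaler}. There are coefficients with $|\alpha_h|\leq1/|h|$ and $0\leq\beta_h\leq1/N$ such that, for all real $x$,
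\begin{align}
\Big|\psi(x)-\sum_{0<|h|\leq N}\alpha_h\ee(hx)\Big|\leq\sum_{|h|\leq N}\beta_h\ee(hx).\label{eq:vaaler}
\end{align}
By continuity this holds for both values of $\psi$ at an integer.

\emph{The large sieve}, in dual form \cite{montgomery}. If $\langle\xi_i-\xi_j\rangle\geq1/N$ for all $i\neq j$, then
\begin{align}
\sum_{K\in\K}\Big|\sum_jc_j\ee(\xi_jK)\Big|^2\leq3N\sum_j|c_j|^2.\label{eq:sieve}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $q\leq N$ be the modulus of $P$, so that $|P|\leq2N/q$. Applying \eqref{eq:vaaler} and summing geometric series bounds the left side by a constant times
\begin{align}
N+\sum_{h=1}^N\frac1h\sum_{m\in\K}\min\Big(\frac Nq,\frac1{\langle hq\lambda_m\rangle}\Big).\label{eq:geom}
\end{align}
We claim that, for $1\leq H\leq N$ and $q/N\leq\eta\leq1$,
\begin{multline}
\#\{(h,m):1\leq h\leq H,\ m\in\K,\ \langle hq\lambda_m\rangle\leq\eta\}\\
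\ll\eta HND_p.\label{eq:near}
\end{multline}
This is trivial for $\eta\geq\frac1{16}$, so assume $\eta<\frac1{16}$. For each pair counted, $hq\lambda_m$ is within $\eta$ of an integer $l$ with $1\leq l\ll qH$.

Suppose that $\lambda_m=\gamma m/N$. Each $l$ leaves $O(\eta N/q)$ possible values for the integer $hm\leq2N^2$, because $\eta N/q\geq1$. Each value comes from at most $D_p$ pairs. This gives \eqref{eq:near}.

Suppose that $\lambda_m=\gamma N/m$. Then $|lm-\gamma hqN|\leq2\eta N$. Each $h$ leaves $O(\eta N)$ possible values for the positive integer $lm\leq9N^3$, and each value has at most $D_p$ divisors $m$. This again gives \eqref{eq:near}.

The minimum in \eqref{eq:geom} is at most $2\sum_\eta\eta^{-1}\one_{\langle hq\lambda_m\rangle\leq\eta}$, where $\eta$ runs over $q/N,2q/N,\ldots,1$. Split $h$ into ranges $H/2<h\leq H$ with $H=1,2,4,\ldots,N$. By \eqref{eq:near}, each of the $O(p^2)$ pairs $(H,\eta)$ contributes $O(ND_p)$.
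\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
We proceed in three steps. All norms are taken in the variable $K$.

\emph{1) Constant coefficients:} We show that, for $q\leq H\leq N$ and $|c_{h,m}|\leq1$,
\begin{align}
\Big\lVert\sum_{h=1}^H\sum_{m\in\K}c_{h,m}\,\ee(h\lambda_mK/q)\Big\rVert_2\ll HN\sqrt p.\label{eq:const}
\end{align}
Consider the distinct real numbers $\xi$ among the $h\lambda_m/q$, and let $r(\xi)$ be their multiplicities. They lie in $[0,16H/q]$ and are separated by $\gg1/(qN)$. For $\lambda_m=\gamma m/N$ this is because $hm$ is an integer. For $\lambda_m=\gamma N/m$ it is because distinct fractions $h/m$ differ by at least $1/(4N^2)$.

Cut $\R/\Z$ into $N$ arcs of length $1/N$. The preimage of an arc in $[0,16H/q]$ consists of $O(H/q)$ intervals, and each of these contains $O(q)$ of the $\xi$. So each arc receives $O(H)$ of them. Treating odd and even arcs separately, we can divide the $\xi$ into $O(H)$ classes, each $1/N$-separated modulo $1$. By the Cauchy--Schwarz inequality and \eqref{eq:sieve}, the square of the left side of \eqref{eq:const} is $\ll HN\sum_\xi r(\xi)^2$.

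For both kinds of slope family, $\sum_\xi r(\xi)^2$ is the number of solutions of $hm=h'm'$ with $1\leq h,h'\leq H$ and $m,m'\in\K$. Given $h\leq h'$, the integer $m$ must be a multiple of $h'/\gcd(h,h')$, and it determines $m'$. Hence
\begin{align*}
\sum_\xi r(\xi)^2&\leq4N\sum_{h'\leq H}\ \sum_{h\leq h'}\frac{\gcd(h,h')}{h'}\\
&\leq4N\sum_{h'\leq H}\tau(h')\ll NHp.
\end{align*}
This proves \eqref{eq:const}.

\emph{2) Varying coefficients:} We show that, if the functions $w_{h,m}:\K\to\mathbb C$ satisfy $V(w_{h,m})\ll1/\max(q,|h|)$, then
\begin{align}
\Big\lVert\sum_{0<|h|\leq N}\sum_{m\in\K}w_{h,m}(K)\,\ee(h\lambda_mK/q)\Big\rVert_2\ll Np^3.\label{eq:vary}
\end{align}
By conjugation it suffices to treat $h>0$. We use the range $1\leq h\leq H$ with $H=q$, and the ranges $H/2<h\leq H$ with $H=2q,4q,\ldots,N$. In each range $V(w_{h,m})\ll1/H$. Extend $w_{h,m}$ by zero to $\Z$. Fourier inversion and summation by parts give
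\begin{align*}
w_{h,m}(K)&=\int_0^1\widehat w_{h,m}(s)\,\ee(sK)\,ds,\\
|\widehat w_{h,m}(s)|&\ll H^{-1}\min(N,1/\langle s\rangle).
\end{align*}
The factor $\ee(sK)$ has modulus one and does not depend on $h$ or $m$, and $\int_0^1\min(N,1/\langle s\rangle)\,ds\ll p$. So Minkowski's inequality and \eqref{eq:const} bound the contribution of each range by $O(Np^{3/2})$. There are $O(p)$ ranges, which proves \eqref{eq:vary}.

\emph{3) The sawtooth:} Replace each $\psi$ in the lemma by the trigonometric polynomial of \eqref{eq:vaaler}. The right side of \eqref{eq:vaaler} is non-negative, so at each $K$ the total error is at most
\[
\sum_{m\in\K}\sum_{|h|\leq N}\beta_h\big(\ee(hx_m(K))+\ee(hy_m(K))\big).
\]
The terms with $h=0$ add up to $O(1)$, and so have norm $O(\sqrt N)$. The others are covered by \eqref{eq:vary}, because $\beta_h\leq1/N\leq1/\max(q,|h|)$.

What remains is
\[
\sum_{0<|h|\leq N}\sum_{m\in\K}\alpha_hc_m\one_{J_m}\big(\ee(hx_m)-\ee(hy_m)\big).
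\]
For $|h|>q$ we apply \eqref{eq:vary} to the two exponentials separately, using $|\alpha_h|\leq1/|h|$. For $|h|\leq q$ we keep them together and take
\[
w_{h,m}=\alpha_hc_m\ee(hs_m)\,\one_{J_m}\big(1-\ee(h(y_m-x_m))\big).
\]
The function $y_m-x_m$ is affine and is bounded by $4/q$ on $\K\cap J_m$. Hence $V(w_{h,m})\ll|\alpha_h||h|/q\leq1/q$, and \eqref{eq:vary} applies to these terms as well.
\end{proof}

\end{document}
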